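# Rescheduling jobs with a restricted buffer: a complexity trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs approach a single machine in a given order and can be postponed by means of a buffer whose capacity is part of the input. For a LIFO buffer, total weighted completion time, maximum lateness and the number of late jobs can be minimized in polynomial time. We determine the complexity of these problems for every buffer whose admissible contents are described by finitely many forbidden patterns. Three explicit permutation classes decide which of three cases occurs: the problems are polynomial; or they are solvable in time $n^{O(\log n)}$, with an exponent of optimal order under the Exponential Time Hypothesis; or they are NP-hard. The classification is the same for the three objectives and for the weighted number of late jobs with weights in unary. For FIFO and random access buffers, all four problems are strongly NP-hard.

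## 1 Introduction

A job sequence that suits one stage of a production line may be poor for the next stage. If the parts travel on a conveyor, the sequence can be corrected by taking some parts into a buffer and reinserting them later. The corrections that are possible depend on the capacity of the buffer and on the order in which it can release its content.

Rescheduling by postponement was studied by Alfieri et al. (2018). Nicosia et al. (2021) consider a buffer managed as a stack. They give polynomial dynamic programs for total weighted completion time, maximum lateness and the number of late jobs. For the weighted number of late jobs they prove NP-hardness and give a pseudo-polynomial algorithm; further exact methods are due to Pferschy et al. (2022). Nicosia et al. close by asking about other buffer regimes. They name the FIFO queue, which they regard as the most relevant in practice, and the random access buffer. To our knowledge, both cases have remained open.

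Related hardness results concern other objectives or devices. Chan et al. (2012) show that minimizing the number of type changes with a random access buffer is NP-hard. Guo and Côté (2026) show that reaching a prescribed sequence through a multi-lane buffer is strongly NP-complete. A general model of restricted buffers was introduced, for enumerative purposes, by Albert et al. (2018). In their $\mathcal C$-machine, the order in which the stored items will leave must belong to a permutation class $\mathcal C$.

We adopt this model and classify the rescheduling problems for all finitely based classes. Between the polynomial and the NP-hard regimes there is exactly one further case, which is quasi-polynomial. It has a counterpart in graph theory: circle graphs without large bicliques can have large treewidth (Hickingbotham et al. 2022), but only logarithmically large (An et al. 2024). Our proofs do not use these results.

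Section 2 states the problem and the main theorem. Section 3 studies how the content of a full buffer can be replaced, and Section 4 derives the algorithm. The lower bounds are proved in Section 5 for total weighted completion time and in Section 6 for the due date objectives. Section 7 concludes.

## 2 Problem statement

We are given jobs $1,\dots,n$ in the initial sequence $\sigma_0=\langle1,\dots,n\rangle$, and a capacity $S\le n$. Job $j$ has a processing time $p_j$, a weight $w_j$ and a due date $d_j$, all nonnegative integers. Its completion time in a schedule $\sigma$ is $C_j(\sigma)$. We call $i$ *older* than $j$ if $i<j$.

The *pattern* of a sequence of distinct numbers is the permutation with the same relative order. A *class* is a set of permutations closed under taking patterns of subsequences. A sequence *lies in* a class if its pattern does. We write $\mathrm{Av}(\mathcal B)$ for the class of permutations that have no subsequence with a pattern in $\mathcal B$. Such a class is *finitely based* if $\mathcal B$ is finite. The sum $\alpha\oplus\beta$ consists of $\alpha$ followed by a copy of $\beta$ on larger values, and $\delta_a$ is the decreasing permutation of length $a$.

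**Definition 1** (Albert et al. 2018). The content of a *$\mathcal C$-buffer* of capacity $S$ is a sequence of at most $S$ jobs that lies in $\mathcal C$. The next job of $\sigma_0$ may *bypass* the buffer, or be *pushed* into any position that respects this condition. A *pop* sends the first job of the content to the machine. A schedule is *feasible* if it can be produced in this way from an empty buffer.

We denote the problem of minimizing $f$ over the feasible schedules by $1|\textit{resch-}\mathcal C|f$. The class $\mathcal C$ is fixed, while $S$ is part of the input.

Let $B_j(\sigma)$ be the subsequence of $\sigma$ formed by the jobs that are older than $j$ and follow $j$. A job is *overtaken* if a job with a larger index precedes it.

**Observation 2.** A schedule $\sigma$ is feasible if and only if every $B_j(\sigma)$ lies in $\mathcal C$ and has at most $S$ jobs.

Indeed, $B_j(\sigma)$ is stored when $j$ reaches the machine. Conversely, push exactly the overtaken jobs, keep them in the order of $\sigma$, and pop as early as possible. Then every content is a subsequence of some $B_j(\sigma)$.

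A job $j$ in position $h$ has $|B_j(\sigma)|\ge j-h$, with equality if it is not overtaken. Moreover, every $B_j(\sigma)$ is contained in that of a job that is not overtaken. Hence the capacity condition says exactly that each job $j$ is in position at least $j-S$.

The classification rests on the classes
$$\mathcal Q=\mathrm{Av}(21),\qquad \mathcal D=\{\delta_a\oplus\delta_b: a,b\ge0\},\qquad \mathcal F=\mathrm{Av}(123,2143).$$
Running times are stated up to a factor polynomial in the input length.

**Theorem 3.** *Let $\mathcal C$ be finitely based. Let $f$ be one of $\sum w_jC_j$, $L_{\max}$, $\sum U_j$ and $\sum w_jU_j$, the last with weights in unary.*

- *(a) If $\mathcal C$ contains none of $\mathcal Q,\mathcal D,\mathcal F$, then $1|\textit{resch-}\mathcal C|f$ is polynomially solvable.*
- *(b) If $\mathcal C$ contains $\mathcal F$ but neither $\mathcal Q$ nor $\mathcal D$, then it is solvable in time $n^{O(\log n)}$. It is not solvable in time $n^{o(\log n)}$ unless the Exponential Time Hypothesis (ETH) fails.*
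- *(c) If $\mathcal C$ contains $\mathcal Q$ or $\mathcal D$, then it is NP-hard. It is strongly NP-hard if $f=\sum w_jC_j$, and also for all four objectives if the buffer is FIFO or random access.*

The case can be read off the forbidden patterns, since $\mathrm{Av}(\mathcal B)$ contains a class exactly when $\mathcal B$ is disjoint from that class.

| Buffer | Class | Case |
|---|---|---|
| LIFO | $\mathrm{Av}(12)$ | (a) |
| Access to the $r$ newest stored jobs, $r$ fixed | $\mathrm{Av}(1\oplus\alpha:\alpha\text{ of length }r)$ | (a) |
| Contents avoid 123 and 2143 | $\mathcal F$ | (b) |
| FIFO | $\mathcal Q$ | (c) |
| Random access | all permutations | (c) |

Among the buffers defined by a single forbidden pattern of length at least two, LIFO is the only one outside case (c).

We use two standard consequences of ETH. They follow from the sparsification lemma of Impagliazzo et al. (2001) and the usual reductions from 3-SAT. Neither 3-Coloring with $\nu$ vertices, nor Subset Sum with $\nu$ numbers of $O(\nu)$ bits, can be solved in time $2^{o(\nu)}$.

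## 3 Exchange sequences

**Definition 4.** An *exchange sequence* of order $k$ is a sequence of contents $X_h$, each with $k$ items. Exchange $h$ turns $X_{h-1}$ into $X_h$ by popping the first item and pushing a new item $c_h$, which is newer than all others. The sequence *lies in* $\mathcal C$ if all its contents do.

Place the items in $k$ *slots*, giving each new item the slot just vacated, and let $u_h$ be the slot used by exchange $h$. We identify an item $c$ with the open interval $(s(c),e(c))$ between the exchanges at which it enters and leaves. In a finite sequence $X_0,\dots,X_N$, the initial items get distinct starts $s\le0$ in order of age. The final items get distinct ends $e>N$ in their order in $X_N$.

Intervals with distinct starts, distinct ends and a common point *form* a permutation: list them by their ends and rank them by their starts. In this way the items with $s\le h<e$ form the pattern of $X_h$. Two of them form $12$ exactly when their intervals *cross*, that is, when $s<s'<e<e'$.

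### 3.1 Three periodic sequences

A periodic word $(u_h)_{h\in\mathbb Z}$ that uses all letters $1,\dots,k$ defines an exchange sequence, in which $c_h$ leaves at the next occurrence of the letter $u_h$. For $k\ge3$ we consider the following words, with period $\Pi$.

- The *$\mathcal Q$-word* repeats $1,2,\dots,k$, and $\Pi=k$.
- The *$\mathcal D$-word* repeats $1,2,\dots,k,k-1,\dots,2$, and $\Pi=2k-2$.
- In the *$\mathcal F$-word*, $u_h$ is the largest $i\le k$ such that $2^{i-1}$ divides $h$, and $\Pi=2^{k-1}$.

No item stays for more than $\Pi$ exchanges. The last word is a truncated ruler sequence; similar dyadic constructions give sparse graphs of logarithmic treewidth (Bonamy et al. 2024).

**Observation 5.** Each of the three sequences lies in the class after which it is named.

*Proof.* This is clear for $\mathcal Q$. In the $\mathcal D$-word, the content after slot $p<k$ is used in an ascending sweep has pattern $\delta_{k-p}\oplus\delta_p$. Descending sweeps are symmetric.

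In the $\mathcal F$-word, the interval of an item in slot $i<k$ contains exactly one exchange of a higher slot. So within a content, each item crosses at most one item of a higher slot, and the crossing pairs form a forest. The pattern $123$ would give a triangle and $2143$ a cycle of length four. ∎

### 3.2 The number of slots in use

**Lemma 6.** *Suppose that $\mathcal C$ contains neither $\mathcal Q$ nor $\mathcal D$. Then an exchange sequence in $\mathcal C$ with $N$ exchanges uses $O(\log(N+1))$ different slots. If $\mathcal C$ does not contain $\mathcal F$ either, it uses $O(1)$ slots. The constants depend only on $\mathcal C$.*

*Proof.* For some $a$, neither $12\cdots a$ nor $\delta_a\oplus\delta_a$ belongs to $\mathcal C$. Every permutation of length $t=(a-1)^2+1$ has a monotone subsequence of length $a$ (Erdős and Szekeres 1935). Hence
$$\alpha\oplus\beta\notin\mathcal C\quad\text{whenever $\alpha$ and $\beta$ have length } t.\tag{1}$$

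Let $\kappa(a,b)$ be the number of slots used by the exchanges in $(a,b]$. For $a<z<b$, let $A$ and $A'$ be the sets of slots used in $(a,z]$ and $(z,b]$. In $X_z$, the items in the slots $A'\setminus A$ are older than those in the slots $A\setminus A'$, and they leave earlier. By (1),
$$\min\{|A\setminus A'|,\,|A'\setminus A|\}\le t-1.\tag{2}$$
Thus $\kappa(a,b)\le\max\{\kappa(a,z),\kappa(z,b)\}+t-1$. Repeated halving, as in the tree approximation argument of Gromov (1987), gives $\kappa(0,N)\le1+(t-1)\lceil\log_2N\rceil$.

For the second statement we use the following property, valid for $K\ge1$.

$(*)$ If $\kappa(a,z),\kappa(z,b)\ge4K+t$, then some item $(s,e)$ satisfies $a<s<z<e<b$ and $\kappa(a,s),\kappa(s,z),\kappa(z,e),\kappa(e,b)\ge K$.

Indeed, by (2) at least $4K+1$ items of $X_z$ start in $(a,z]$ and end in $(z,b]$. They occupy distinct slots. Discard those with the $K$ earliest and the $K$ latest starts, and those with the $K$ earliest and the $K$ latest ends. Any remaining item satisfies $(*)$.

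Put $K_1=1$ and $K_m=4(4K_{m-1}+t)+t$.

*Claim.* Let $\pi\in\mathcal F$ have length $m$, and let $\kappa(a,z),\kappa(z,b)\ge K_m$. Then there are $m-1$ items, with starts and ends strictly between $a$ and $b$, that form $\pi$ together with $(z,\infty)$. The same holds with $(-\infty,z)$ in place of $(z,\infty)$.

We use induction on $m$, the case $m=1$ being trivial. Reversing time preserves $(*)$ and maps each of $123$ and $2143$ to itself. So it suffices to prove the first assertion.

Suppose that the entry $1$ is not in one of the last two positions of $\pi$, and that the last entry $x$ is not $2$. Let $y$ be an entry placed between $1$ and $x$. Since $123$ is avoided, $2$ precedes $1$ and $y>x$. Then $2,1,y,x$ has pattern $2143$, a contradiction. Three cases remain.

1. *The entry $1$ is last.* Apply $(*)$ with $K=4K_{m-1}+t$ to get $(s,e)$. Apply it again to $z<e<b$, with $K=K_{m-1}$, to get $(s',e')$. Use the first assertion for $z<s'<e'$ and $\pi$ without its last entry. Replace $(s',\infty)$ by $(s',e')$ and add $(z,\infty)$.
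2. *The entry $1$ is second to last.* Take $(s,e)$ from $(*)$ with $K=K_{m-1}$. Use the first assertion for $s<z<e$ and $\pi$ without the entry $1$. Add $(s,e)$, which is the oldest interval and ends second to last.
3. *The last entry is $2$.* Take $(s,e)$ as in case 2. Use the second assertion for $z<e<b$ and $\pi$ without its last entry. Replace $(-\infty,e)$ by $(s,e)$. Add $(z,\infty)$, which is the second oldest interval and ends last.

In each case the intervals have a common point, so the claim is proved.

Now let $\pi\in\mathcal F\setminus\mathcal C$ have length $m$. Appending a new minimum to $\pi$ gives a member of $\mathcal F$. If $\kappa(0,N)\ge2K_{m+1}$, choose $z$ with $\kappa(0,z)=K_{m+1}$ and apply the claim to this longer permutation. We obtain $m$ items of one content that form $\pi$, which is impossible. ∎

## 4 Dynamic programming

In this section $\mathcal C=\mathrm{Av}(\mathcal B)$ contains neither $\mathcal Q$ nor $\mathcal D$, and the patterns in $\mathcal B$ have length at most $b$. We extend the recursion over subsequences and levels of Nicosia et al. (2021). A subproblem must now also account for jobs that are in the buffer at its beginning and at its end.

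**Definition 7.** An *excursion* of type $(i,j,X,Y,\ell)$ is a sequence of buffer operations that reads the jobs $i,\dots,j$ and transforms the content $X$ into the content $Y$, where $|X|=|Y|$. All its contents lie in $\mathcal C$ and have between $|X|$ and $|X|+\ell$ jobs. We allow $j=i-1$.

Call $R=X\cap Y$ the *resting* jobs, and put $E=X\setminus R$ and $F=Y\setminus R$. We consider only *consistent* types. In these, $X$ and $Y$ lie in $\mathcal C$, all jobs of $X$ are older than $i$, $F\subseteq\{i,\dots,j\}$, and $R$ is a suffix of $X$ that has the same order in $Y$.

All excursions of one type output the same set of jobs, namely $(X\cup\{i,\dots,j\})\setminus Y$. The feasible schedules are the outputs of type $(1,n,\emptyset,\emptyset,S)$.

### 4.1 Reducing the number of states

Let $\rho$ be the bound of Lemma 6 for $n$ exchanges.

**Observation 8.** Every excursion satisfies $|E|=|F|\le\rho$.

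*Proof.* Delete the resting jobs and follow the $|E|$ oldest of the remaining stored jobs. A push does not change this set. When one of its members is popped, a newer stored job takes its place. We obtain an exchange sequence in $\mathcal C$ with at most $n$ exchanges. It uses all $|E|$ slots, because all jobs of $E$ leave. ∎

**Lemma 9.** *There is a constant $c$ with the following property. In any consistent type, all but at most $c$ resting jobs can be deleted from $X$ and $Y$, in polynomial time, without changing the set of outputs.*

*Proof.* Colour each $r\in R$ with two numbers: the number of jobs of $E$ older than $r$, and the number of jobs of $F$ behind $r$ in $Y$.

If the first number were at least $t$ for $t$ resting jobs, then the $t$ oldest jobs of $E$ and these jobs would violate (1) in $X$. If the second number were at least $t$ for $t$ resting jobs, then these jobs and the last $t$ jobs of $F$ would violate (1) in $Y$. So there are at most $(2t-1)^2$ colours. For every coloured pattern of length at most $b$ that occurs in $R$, keep one occurrence. The set $R'$ of kept jobs has bounded size.

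Deleting $R\setminus R'$ from an excursion leaves an excursion. Conversely, take an excursion of the reduced type. Each of its contents consists of jobs that will be output, followed by the jobs of $R'\cup F$ that have arrived, in the order of $Y$. Reinsert $R\setminus R'$ according to $Y$.

The colour of a resting job determines both its relative age and its relative position with respect to every non-resting job. So in an occurrence of a pattern of $\mathcal B$, the resting jobs could be replaced by jobs of $R'$ with the same coloured pattern. Hence there is no such occurrence, and we have an excursion of the original type. ∎

The *states* are the consistent types with $|E|\le\rho$ and $|R|\le c$. There are $n^{O(\rho+1)}$ of them.

### 4.2 The recursion

Every excursion has one of the following forms:

1. It is empty or a single bypass.
2. It is the concatenation of excursions of types $(i,h,X,Z,\ell)$ and $(h+1,j,Z,Y,\ell)$, with $i\le h<j$.
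3. It pushes $i$, giving a content $X^+$, continues with an excursion of type $(i+1,j,X^+,yY,\ell-1)$, and pops $y$.

Conversely, every such combination is an excursion. For each state we enumerate $h,Z,X^+$ and $y$. We discard subproblems that are inconsistent or violate Observation 8, and reduce the others to states by Lemma 9. Each subproblem reads fewer jobs than the state itself.

It remains to evaluate a block of jobs $V_1$ followed by a block $V_2$. Let $P(\cdot)$ and $W(\cdot)$ denote total processing time and total weight. Let $v_1,v_2$ be the optimal values of the two blocks when started at time $0$. The combined value is
$$v_1+v_2+P(V_1)W(V_2)\quad\text{for }\textstyle\sum w_jC_j,\qquad \max\{v_1,\,P(V_1)+v_2\}\quad\text{for }L_{\max}.$$

For late jobs we follow Nicosia et al. and store, for each $m\le\sum_jw_j$, the latest starting time $s(m)$ at which the late jobs of the block can have weight at most $m$. This time may be negative. A single job has $s(m)=d_j-p_j$ for $m<w_j$ and $s(m)=\infty$ otherwise. Blocks combine by
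$$s(m)=\max_{m_1+m_2=m}\min\{s_1(m_1),\,s_2(m_2)-P(V_1)\}.$$
The optimum is the least $m$ with $s(m)\ge0$ in the state $(1,n,\emptyset,\emptyset,S)$.

The running time is $n^{O(\rho+1)}$. Together with Lemma 6, this gives the following result.

**Theorem 10.** *The problems of Theorem 3 are solvable in polynomial time in case (a), and in time $n^{O(\log n)}$ in case (b).*

## 5 Total weighted completion time

We reduce from Forbidden Pairs. There are $k\ge3$ variables $x_i\in\{1,\dots,q\}$ and $m\ge1$ constraints. Each constraint forbids one pair of values for two distinct variables.

**Theorem 11.** *Fix one of the three words of order $k$, with period $\Pi$. From an instance of Forbidden Pairs one can construct an instance with $S=k$ and a bound on $\sum w_jC_j$ such that:*

- *if the constraints are satisfiable, the bound is met by a schedule that is feasible for the class of the word;*
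- *otherwise, the bound cannot be met even with a random access buffer.*

*The construction time, the number of jobs and all numerical data are polynomial in $q$, $m$ and $\Pi$.*

*Proof.* Put $g(i,j)=p_iw_j-w_ip_j$. The *gain* $G(\sigma)$ is the cost of $\sigma_0$ minus the cost of $\sigma$. It equals the sum of $g(i,j)$ over all $i<j$ such that $j$ precedes $i$ in $\sigma$. Each pair contributes most when it is in nonincreasing order of the *ratio* $w/p$ (Smith 1956).

**The jobs.** We arrange $\sigma_0$ along *stations* $T,T-1,\dots,0$. Section $z$ lies between stations $z$ and $z-1$. It holds $M$ *fillers* with $p=1$ and $w=2z-1$. A *carrier* $J(a,b)$, with $a\ge b+2$, is placed at station $a$ and has
$$p=a+2b,\qquad w=2ab+b^2,\qquad\text{so that}\quad b\le w/p<a.\tag{3}$$
If it is postponed to station $y$, its gain against the fillers is $M$ times
$$p(a^2-y^2)-w(a-y)=a^3-y^3-(a-y)(y-b)^2.\tag{4}$$
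The term $a^3-y^3$ rewards keeping a place of the buffer occupied. The last term is a penalty that vanishes only for $y=a$ and $y=b$.

Let $N=(4m+3)\Pi$, $L=10^5qN^4$ and $T=2L(N+1)$. The number $M$ is fixed below. Slot $i$ represents the variable $x_i$.

For constraint $r$, *mark* two exchanges $h<h'$ in $[4r\Pi,(4r+1)\Pi)$ that use the slots of its two variables, such that neither slot is used in between. Let $\alpha$ and $\alpha'$ be the corresponding forbidden values. Define the indicators $y_h(x)=[x=\alpha]$ and $y_{h'}(x)=[x\ne\alpha']$, and put $y_h=0$ for unmarked exchanges. For $1\le h\le N$ let
$$\tau_h(x)=2L(N+1-h)+Ly_h(x)+x,$$
except that the term $+x$ is omitted at the first exchange $h\ge1$ of each slot. Put $\tau_h=T$ for $h\le0$ and $\tau_h=0$ for $h>N$.

Each item $(s,e)$ of $X_0$ gives one carrier $J(T,\tau_e)$. These carriers are ordered by age. Each item with $1\le s\le N$ gives the $q$ carriers $J(\tau_s(x),\tau_e(x))$. Carriers that share a station other than $T$ are sorted by nonincreasing ratio.

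Regard $J(a,b)$ as an arc from $a$ to $b$. Each slot then consists of one initial arc followed by $q$ alternative paths to station $0$, one for each value. Paths meet only at their branching station and at $0$.

**Canonical schedules.** An assignment $x$ *selects* the initial carriers and, in each slot $i$, the path of value $x_i$. In the schedule $\sigma_x$, each selected $J(a,b)$ is postponed to station $b$, ahead of the carriers placed there. At station $0$ we use the order of $X_N$. The buffer simply executes the exchange sequence, so $\sigma_x$ is feasible for the class of the word.

By (4), the gain against the fillers is $MkT^3$. A selected $J(a,b)$ is overtaken by every later carrier placed at a station above $b$, except for the selected ones whose items cross its own. Therefore
$$G(\sigma_x)=MkT^3+(\text{terms depending on one variable each})-\Phi(x),$$
where $\Phi(x)$ is the sum of $g(i,j)$ over the selected carriers $i<j$ with crossing items.

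Let $\bar\Phi$ be obtained from $\Phi$ by omitting the term $+x$ in every $\tau_h(x)$. Carriers have $p\le3T$ and $w\le3T^2$, and the omission changes these by at most $3q$ and $6qT$. There are at most $2N^2$ crossing pairs, and $T\le4LN$. Hence
$$|\Phi-\bar\Phi|\le2N^2\cdot54qT^2\le L^3/50.$$

Marked exchanges of different constraints are more than $3\Pi$ apart. So an item has at most one marked endpoint, and the marked endpoints of crossing items belong to the same constraint. It follows that $\bar\Phi$ is an affine function of the indicators, plus one term $\gamma_ry_hy_{h'}$ for each constraint $r$.

We compute $\gamma_r$. With both indicators equal to $0$, let the items ending and starting at $h$ correspond to $A=J(a,z)$ and $B=J(z,b)$. Let those at $h'$ correspond to $A'=J(a',z')$ and $B'=J(z',b')$. The choice of $h$ and $h'$ gives $a'>z>z'>b$. Raising $z$, respectively $z'$, by $L$ changes the vectors $(p,w)$ by
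$$\Delta A=L(2,\,2a+2z+L),\qquad\Delta B=L(1,\,2b),$$
and likewise for $A'$ and $B'$. Since $g$ is bilinear, the contributions to $\gamma_r$ are as follows.

- $A'$ and $B$ always cross, and contribute $L^2(4b-2a'-2z'-L)\le-L^3$.
- $A$ and $A'$ cross only if $a>a'$, and then contribute $4L^2(a'+z'-a-z)<0$.
- $B$ and $B'$ cross only if $b>b'$, and then contribute $2L^2(b'-b)<0$.
- $A$ and $B'$ do not cross.

Thus $\gamma_r\le-L^3$. Moreover, $y_hy_{h'}=y_h-[r\text{ is violated}]$. We can therefore compute a number $G_0$, and integers $\varphi_i(\cdot)\ge0$ that do not depend on $M$, such that
$$\Big|G(\sigma_x)-G_0-\sum_i\varphi_i(x_i)+\sum_{r\text{ violated}}|\gamma_r|\Big|\le L^3/50.$$

**Cancelling the terms $\varphi_i$.** Let $\Gamma$ be the largest of four numbers: $T$, the total processing time of the carriers, the sum of $|g|$ over all pairs of carriers, and $\sum_{i,x}\varphi_i(x)$. It is polynomially bounded and independent of $M$. Set $M=100\Gamma^3$.

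The last carrier $J(a,0)$ on path $x$ of slot $i$ has weight $0$. Give it the weight $\lfloor\varphi_i(x)/a\rfloor/M$ instead. These new weights sum to at most $\Gamma/M$. We write $G'$ for the gain under the new weights, and keep $G$ for the old ones. Every schedule satisfies
$$|G'-G|\le(\Gamma/M)(MT+\Gamma)\le2\Gamma^2.$$

In $\sigma_x$, a last carrier is delayed by $Ma$ if it is selected and by $0$ otherwise, in both cases up to an error of at most $\Gamma$. Hence $G(\sigma_x)-G'(\sigma_x)$ differs from $\sum_i\varphi_i(x_i)$ by at most $kT+1$, and
$$\Big|G'(\sigma_x)-G_0+\sum_{r\text{ violated}}|\gamma_r|\Big|\le L^3/10.\tag{5}$$

**Random access does not help.** Let $\sigma$ be the lexicographically smallest schedule that maximizes $G'$ for a random access buffer of capacity $k$. We show that $G'(\sigma)\le G'(\sigma_x)+1$ for some $x$.

First, no filler is overtaken. A filler $i$ has a ratio at least as large as that of every later job of $\sigma_0$. Suppose that $i$ is overtaken, and let $j$ be the first job of $\sigma$ with $j>i$. Take the jobs behind $j$ with index at most $i$ and ratio at least that of $i$. Move them, in their current order, directly in front of $j$. The gain does not decrease. The moved jobs are older than $j$ and get positions at least $j-k$, and no other job advances. So the new schedule is feasible and lexicographically smaller, a contradiction.

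Thus a carrier $j=J(a,b)$ is overtaken by exactly the first $\mu$ fillers after it, for some $\mu$. Define its *exit* as $\xi_j=a-\mu/M$. Let $\Lambda(y)$ and $\psi_j(y)$ interpolate $y^3$ and $(a-y)(y-b)^2$ linearly between integers. Let $o(y)\le k$ be the number of carriers $j=J(a,b)$ with $\xi_j<y<a$. By (4), the part of $G(\sigma)$ due to fillers is $M(kT^3-\lambda)$, where
$$\lambda=\int_0^T(k-o(y))\,\Lambda'(y)\,dy+\sum_j\psi_j(\xi_j).$$
All terms are nonnegative, and $\Lambda'\ge1$. Comparing $\sigma$ with any canonical schedule gives $M\lambda\le2\Gamma+4\Gamma^2\le6\Gamma^2$. In particular, $\lambda<1/4$.

On $[0,a]$ we have $\psi_j(y)\ge\min\{1,|y-a|,|y-b|\}$. So every exit is within $\lambda$ of $a$ or of $b$. In the second case we call the carrier *kept*. Exactly $k$ kept arcs span each section, since with fewer the middle half of the section would contribute at least $1/2$ to $\lambda$. Hence all initial arcs are kept, and at every inner station as many kept arcs start as end. The kept carriers are therefore those selected by some assignment $x$.

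Two carriers whose exits are near different stations have the same order in $\sigma$ and $\sigma_x$. By (3), the carriers that exit at one station appear in $\sigma_x$ in nonincreasing order of their old ratios. Together with $\lambda\ge0$, this gives $G(\sigma)\le G(\sigma_x)$. The completion times of a carrier in the two schedules differ by at most $M\lambda+\Gamma\le7\Gamma^2$. Therefore
$$G'(\sigma)\le G'(\sigma_x)+7\Gamma^3/M\le G'(\sigma_x)+1.$$

By (5), the gain $G_0-L^3/2$ is reached by some $\sigma_x$ if the constraints are satisfiable, and by no feasible schedule otherwise. Multiplying all weights by $M$ makes them integers. ∎

3-Coloring is a special case of Forbidden Pairs with $q=3$. The $\mathcal Q$-word and the $\mathcal D$-word have $\Pi=O(k)$, so $1|\textit{resch-}\mathcal C|\sum w_jC_j$ is strongly NP-hard in case (c).

For case (b), split the $\nu$ vertices into $k=\lceil\sqrt\nu\,\rceil$ groups of size $k$, adding isolated vertices if necessary. A variable ranges over the $q=3^k$ colourings of its group. A pair of values is forbidden if their union is not a proper colouring. The $\mathcal F$-word gives $n=2^{O(\sqrt\nu)}$ jobs. An $n^{o(\log n)}$ algorithm would thus decide 3-Coloring in time $2^{o(\nu)}$.

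## 6 Maximum lateness and number of late jobs

It suffices to prove the lower bounds for deciding whether all jobs can be on time. We first simulate a system of threshold conditions by jobs. We then program this system to solve Subset Sum.

### 6.1 Bonus systems

Fix one of the three words, of order $S$, and a number $N$ of exchanges. Every item receives a nonnegative integer *bonus*, which is $0$ for the items of $X_0$. Let $Y_h$ be $X_h$ without $c_h$, and let $\Sigma_h$ be the total bonus of $Y_h$.

**Definition 12.** A *bonus system* partitions the exchanges $1,\dots,N$ into *windows* of two kinds.

- An *ordinary* window is a single exchange $h$ with a list $(\theta_1,v_1),\dots,(\theta_r,v_r)$ of nonnegative integers, nonincreasing in both coordinates. Item $c_h$ must receive a bonus $v_i$ such that $\Sigma_h\ge\theta_i$.
- A *fork* is a pair of exchanges $h,h+1$ with two numbers $v,v'$. The items $c_h,c_{h+1}$ must receive $(v,0)$, $(0,v')$ or $(0,0)$.

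The two items of a fork must leave at consecutive exchanges, and the one that leaves first is called *short*. Forks are at least $4\Pi$ exchanges away from each other and from $N$.

**Lemma 13.** *Let $\mathcal C$ be finitely based and contain the class of the word. A bonus system can be transformed in polynomial time into an instance with capacity $S$ that has a feasible schedule without late jobs if and only if the system is solvable. The number of jobs is linear in $N$ plus the total length of the lists.*

*Proof.* Let $H$ exceed every sum of $S$ bonuses and every $\theta_i+v_i$, and let $K=3HNS+1$. An item that enters in window number $\omega$ has *base* $K-3H\omega$, where $\omega=0$ for $X_0$. The base of a short item is increased by a *supplement* $H$. Let $\beta_h$ be the total base of $X_h$.

A job *representing* an item with bonus $v$ has processing time equal to the base plus $v$. All processing times are at most $K$, and $\beta_h\ge D_0:=(S-1)K+1$.

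A *gate* $g$ with *demand* $D\ge D_0$ is a job with $p_g=0$ and $d_g=C_g(\sigma_0)-D$. Its *load* is the total processing time of $B_g(\sigma)$. If $g$ is on time, its load is at least $D$. Then $B_g(\sigma)$ consists of $S$ jobs that are not gates, and so $g$ is not overtaken. Conversely, a gate that is not overtaken and has load at least $D$ is on time.

Suppose that $g$ is on time. An older job with due date $C_g(\sigma_0)-D_0$ is then on time exactly when it precedes $g$, because behind $g$ it would finish no earlier than $C_g(\sigma_0)-(S-1)K$. In this way we require every representing job to precede the last gate of the window in which its item leaves. Jobs whose items leave after $N$ get the due date $\sum_jp_j$.

The sequence $\sigma_0$ starts with one job for each item of $X_0$, in order of age. The windows follow. An ordinary window contains, for $i=1,\dots,r$, a job for $c_h$ with bonus $v_i$ followed by a gate with demand $\beta_h+\theta_i+v_i$.

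A fork has jobs $a,a^*$ for $c_h$, with bonuses $0,v$, and jobs $b,b^*$ for $c_{h+1}$, with bonuses $0,v'$. Consider the contents that hold both items, and *twist* them by interchanging the ages of these two items. Since $\mathcal C$ is finitely based, we can test in polynomial time which of the following cases holds.

1. If some twisted content is not in $\mathcal C$, the window is $\langle a,b^*,a^*,b,g\rangle$.
2. If all twisted contents are in $\mathcal C$, the window is $\langle a^*,b^*,g',a,b,g\rangle$.

The gates $g$ and $g'$ have demands $\beta_{h+1}$ and $\beta_{h+1}+H$.

*From a solution to a schedule.* Larger bonuses never violate a threshold, so we may assume that no fork receives $(0,0)$. Push the initial jobs. Whenever a job chosen by the solution arrives, pop once and push this job. Let all other jobs bypass.

In an ordinary window, the gates before the chosen job have load at least $\beta_{h-1}\ge\beta_h+3H$. The later gates are satisfied because $\Sigma_h\ge\theta_i$ and the list is monotone.

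In a fork of the first kind, the chosen jobs arrive in the order of their items. In a fork of the second kind, $b^*$ may arrive before $a$. The content in between has the pattern of $X_h$, since $c_h$ and $c_{h+1}$ leave consecutively. The twisted contents that follow lie in $\mathcal C$. Finally, only one exchange of the fork has been made at $g'$, so its load is at least $\beta_{h+1}+2H$.

*From a schedule to a solution.* Consider the buffer at the last gate of a window. Call it *regular* if it holds exactly one job for each item of the current content. Call it *defective* if it is regular except that it holds both jobs of a short item and none of its partner.

We show by induction that it is regular or defective. The jobs of items that leave in the current window are gone. Suppose that a further place is vacated. It must be filled from the current window, which loses at least $3H$ in base, not counting supplements. The supplements exceed those of the current content by at most $H$, and the bonuses total less than $H$. So the last gate is late, a contradiction. In a fork, keeping both jobs of the item that is not short loses the supplement, and this also makes the last gate late. The induction is complete.

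A defective buffer stays defective until the short item leaves. At that moment a further place is vacated, which we have just excluded. Hence the buffer is always regular, and it assigns a bonus to every item.

If job $i$ of an ordinary window is kept, its own gate has load $\beta_h+\Sigma_h+v_i$. Thus $\Sigma_h\ge\theta_i$. Suppose that a fork keeps both $a^*$ and $b^*$. In the second kind, $g'$ then has load less than $\beta_{h+1}+H$. In the first kind, $b^*$ is older than $a^*$. The other ages and all leaving orders in the affected contents are fixed by the windows, since no other fork is near. So every twisted content occurs as some $B_g(\sigma)$, contrary to Observation 2. ∎

### 6.2 Reduction from Subset Sum

**Theorem 14.** *Let $\mathcal C$ be finitely based. Deciding whether there is a feasible schedule without late jobs is NP-hard if $\mathcal C$ contains $\mathcal Q$ or $\mathcal D$. If $\mathcal C$ contains $\mathcal F$, it cannot be decided in time $n^{o(\log n)}$ unless ETH fails.*

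*Proof.* We are given nondecreasing functions $a_1,\dots,a_k:\{0,\dots,q\}\to\{0,\dots,A\}$, with $A\ge1$, and a target $Z\le kA$. We ask whether $\sum_ia_i(x_i)=Z$ has a solution.

In a bonus system, once the outcomes of the forks are fixed, it is best to give every other item the largest permitted bonus. We may also exclude the outcome $(0,0)$. An ordinary window can therefore serve in two ways. It can give $c_h$ a nondecreasing step function of $\Sigma_h$. Or, with the list $(\theta,0)$, it can *test* that $\Sigma_h\ge\theta$.

**Registers.** In all three words, consecutive letters differ. So $Y_{h+1}$ arises from $Y_h$ when $c_h$ replaces the item that leaves at $h+1$. We say that these two items belong to the same *register*, and that exchange $h$ *updates* it. There are $S-1$ registers.

In the $\mathcal Q$-word, the registers are updated cyclically. The other two words are walks on a tree, namely a path and a star with centre $1$. Such a walk returns to a vertex along the edge by which it left. So the registers correspond to the edges, and exchange $h$ updates $\{u_h,u_{h+1}\}$.

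Each register holds a value in $\{0,\dots,q\}$, initially $0$. Put $\eta_e=A(q+2)^{N+\Pi-e}$. By default, an item $c$ encodes the value $x$ by the bonus $x\eta_{e(c)}$. All exceptions below will have bonus at most $(q+1)\eta_{e(c)}$. Consequently, the items that leave after exchange $e$ have total bonus less than $\eta_e$. This permits three operations.

- *Copy.* Item $c_h$ receives the value $\lfloor\Sigma_h/\eta_{h+1}\rfloor$, which is the current value of its register. This needs a list of length $q+1$. Every exchange copies unless stated otherwise.
- *Transfer.* Let $h$ and $h+1$ update different registers $r$ and $r'$. Encode the item that leaves at $h+1$ with the unit $\eta_{h+2}$. Give $c_h$ the value $\lfloor\Sigma_h/\eta_{h+2}\rfloor$ and $c_{h+1}$ the value $0$. This adds $r'$ to $r$ and clears $r'$. Our sums never exceed $q$.
- *Guess.* A fork with $v=\eta_{e(c_h)}$ and $v'=\eta_{e(c_{h+1})}$ writes $(1,0)$ or $(0,1)$ into two different registers.

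We begin with $4\Pi$ copies, and separate successive transfers and guesses by at least $4\Pi$ copies.

**Choosing the variables.** We produce $k$ pairs of registers with arbitrary values $(x_i,q-x_i)$, while all other registers hold $0$.

For $\mathcal Q$ and $\mathcal D$, take $q=1$ and $S=2k+1$, and make one guess per pair. In the $\mathcal Q$-word, any two consecutive items leave consecutively. In the $\mathcal D$-word, choose $h$ with $(u_h,u_{h+1},u_{h+2})=(2i-1,2i,2i+1)$. The two items leave consecutively in the next descending sweep.

For $\mathcal F$, take any $q$ and $S=2k+3$, and call the edge $\{1,j\}$ register $j$. The word contains the consecutive letters $2,1,j$ and also $j,1,2$ for each $j\ge3$. So we can transfer in both directions between register $2$ and any other register. At the letters $2,1,3$, the items $c_h$ and $c_{h+1}$ leave at $h+4$ and $h+3$, so we can guess in registers $2$ and $3$. For each pair, repeat the following $q$ times:

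1. Guess in registers $2$ and $3$.
2. Transfer register $2$ to the first register of the pair.
3. Transfer register $3$ to register $2$, and then register $2$ to the second register of the pair.

**Testing the sum.** Let $h^*$ lie $4\Pi$ exchanges after the last of these operations, and let $N=h^*+4\Pi$. The two registers of a pair play symmetric roles. So we may let $x_i$ be the value of the one whose item in $Y_{h^*}$ leaves first. Let $e_i$ be the end of the other item.

Encode the first item by $x_i\eta_{e_i}+a_i(x_i)$, and clear its register at its next update. Then
$$\Sigma_{h^*}=q\sum_i\eta_{e_i}+\sum_ia_i(x_i).$$
Exchange $h^*$ updates a register that is being cleared or already holds $0$. It can therefore test that $\sum_ia_i(x_i)\ge Z$.

The values $y_i=q-x_i$ continue to be copied. In $Y_N$, encode them by $A-a_i(q-y_i)$, which is nondecreasing in $y_i$. Exchange $N$ tests that $\Sigma_N\ge kA-Z$, that is, $\sum_ia_i(x_i)\le Z$.

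The system is thus solvable exactly when the equation is. It has $N=O(kq\Pi)$ exchanges, and its numbers have polynomially many bits in $N$ and $\log A$. We now apply Lemma 13.

For $q=1$ the equation includes Subset Sum, which proves NP-hardness for $\mathcal Q$ and $\mathcal D$. For $\mathcal F$, split $\nu$ numbers of $O(\nu)$ bits into $k=\lceil\sqrt\nu\,\rceil$ groups of size $k$, padding with zeros. Let $a_i$ list the $q+1=2^k$ subset sums of group $i$ in sorted order. The instance has size $2^{O(\sqrt\nu)}$, so an $n^{o(\log n)}$ algorithm would contradict ETH. ∎

### 6.3 FIFO and random access buffers

**Theorem 15.** *For a FIFO buffer and for a random access buffer, deciding whether there is a feasible schedule without late jobs is strongly NP-hard.*

*Proof.* We reduce from SAT with $k\ge2$ variables. Repeat the list of clauses $k+2$ times, and create one *round* for each entry. A round has one window per variable.

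We use bases (without supplements), gates and due dates as in Lemma 13. Here $N$ is the number of windows, and $H$ exceeds every sum of $S$ bonuses. The initial jobs are ordered by variable and count as round $0$. All numbers will be polynomially bounded.

We ensure two properties for every round except possibly the last. The round defines an assignment that satisfies its clause, and a variable that was false in the previous round stays false. There are then at most $k$ changes. So one of the first $k+1$ repetitions has a constant assignment, which satisfies the formula. This repetition argument is due to Lokshtanov et al. (2018).

*FIFO.* Let $S=k$, with one initial job per variable. A window consists of a *false* job, a gate, a *true* job and a second gate. A job has bonus $1$ if its value satisfies the clause of the round, and $0$ otherwise. Both gates demand the total base of one job from the latest window of each variable. The last gate of a round demands one unit more.

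A false job must precede the first gate of the next window of its variable. A true or initial job must precede the second gate of that window.

As in Lemma 13, at each second gate the buffer holds one job from the latest window of each variable. The extra unit forces the clause to be satisfied. If a variable is false, its next false job is needed at the first gate of the next window. By the FIFO rule, this job cannot leave before the older jobs of the other variables. So the variable stays false.

Conversely, given a satisfying assignment, push the jobs with its values, each directly after a pop. All due dates are then met.

*Random access.* Let $S=2k$ and $\mu=k+1$. A window is
$$\langle l^*,g_1,s^*,g_2,s,l,g_3\rangle,$$
where $l^*,s^*,s,l$ have bonuses $\mu,3\mu,2\mu,0$. The pair $\{l^*,s\}$ means true and the pair $\{s^*,l\}$ means false. A starred job gets one further unit if its value satisfies the clause. Each variable starts with a true pair, without the further unit.

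The jobs $s,s^*$ must precede $g_2$, and the jobs $l,l^*$ must precede $g_3$, in the next window of their variable. Let $\beta^-$ and $\beta^+$ be the bases of the previous and the current window of this variable. Let $\beta$ be the total base of two jobs from the latest window of each other variable. The demands of $g_1,g_2,g_3$ are
$$\beta+\beta^-+\beta^++(3k-1)\mu,\qquad\beta+\beta^-+\beta^+,\qquad\beta+2\beta^+.$$
The last gate of a round demands $3k\mu+1$ more.

Given a satisfying assignment, push the jobs of the corresponding pairs. Before the first push of a window release the old $s$ or $s^*$, and before the second release the old $l$ or $l^*$. This meets all demands.

Conversely, suppose that no job is late. The bases force the $2k-2$ stored jobs of the other variables to stay until $g_3$, where a pair of new jobs completes the buffer. They also force an old job of the current variable to be present at $g_2$, and this job must be $l$ or $l^*$. So the new pair is not $\{l^*,s^*\}$, and the old pair is not $\{s,s^*\}$.

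Outside the last round, every pair therefore has bonus at most $3\mu+1$, and at most $2\mu+1$ unless it is a true or a false pair. Since $k<\mu$, the last gate of the round forces all pairs to be true or false and the clause to be satisfied.

Finally, suppose that a false pair is followed by a true pair outside the last round. At $g_1$, the buffer holds the old $l$, the new $l^*$ and the other pairs. Their total bonus is at most $(3k-2)\mu+k<(3k-1)\mu$, so $g_1$ is late. ∎

Theorems 10, 11, 14 and 15 together prove Theorem 3.

## 7 Conclusions

We have classified rescheduling for all finitely based buffer regimes and four standard objectives. The decisive quantity is the number of stored jobs that can be replaced while the buffer stays full. It is bounded in case (a), logarithmic in the number of exchanges in case (b), and linear in case (c). Under ETH, the polynomial solvability known for the stack therefore extends precisely to the regimes that contain none of $\mathcal Q$, $\mathcal D$ and $\mathcal F$.

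Several questions remain. The proof of Theorem 14 uses large numbers. Apart from FIFO and random access, we do not know in general which classes of cases (b) and (c) admit pseudo-polynomial algorithms for the due date objectives. Our lower bounds do not cover the unweighted total completion time, or a FIFO buffer of unlimited capacity. It would also be useful to know whether total weighted completion time admits an approximation scheme for FIFO and random access buffers.
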